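# The Competitive Ratio of Unsplittable Flow on Expanders of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized online algorithms for the *unsplittable flow problem* on $n$-vertex undirected graphs of bounded degree and constant expansion. The objective is throughput, the adversary is oblivious, and demands are at most $1/B$ times the minimum capacity, for a fixed integer $B\ge1$. We prove the following.

- With uniform capacities, on *every* such graph of girth $\Omega(\log n)$, every algorithm has competitive ratio $\Omega((\log n/\log\log n)^{1/(B+1)})$. This holds even with preemption and rerouting.
- A polynomial-time non-preemptive algorithm matches this bound on all these graphs. In particular, their ratio for edge-disjoint paths is $\Theta(\sqrt{\log n/\log\log n})$. Both bounds also hold, with high probability, on random regular graphs of any fixed degree at least 3.
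- With worst-case non-uniform capacities and no preemption, the ratio is $\Theta(\log n)$ on every bounded-degree expander, whatever its girth.

These results determine how far the online guarantee of Chakrabarti, Chekuri, Gupta and Kumar can be improved on these networks.

## 1 Introduction

In the online *unsplittable flow problem* (UFP), an undirected $n$-vertex graph $G=(V,E)$ with edge capacities $c_e$ is known in advance. Requests arrive one at a time, each naming two distinct vertices and a demand $\rho_i$. The algorithm must at once reject the request or route it on a single path within the remaining capacities. Its profit, the *throughput*, is the total demand routed.

We scale so that $\min_e c_e=1$, and we assume $\rho_i\le1/B$ for an integer $B\ge1$. The case in which all capacities equal 1 is called UCUFP. If all demands equal 1 as well, we obtain the *edge-disjoint paths* problem (EDP).

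A randomized algorithm is *$R$-competitive* if $\mathrm E[\mathrm{ALG}]\ge\mathrm{OPT}/R$ on every fixed request sequence. A *preemptive* algorithm may also reroute accepted requests, or drop them permanently and lose their profit. Algorithms are non-preemptive unless we say otherwise.

Chakrabarti, Chekuri, Gupta and Kumar [9, Section 6] sketch an online algorithm for UFP with ratio $O(F_G\log n)$, where $F_G$ is the flow number of the uncapacitated graph. On bounded-degree expanders this is $O(\log^2n)$, while $O(\log n)$ is known for uniform capacities [16]. They also give an offline $O(\sqrt{\log n})$ approximation for UCUFP on strong expanders [9, Theorem 4.1], their examples being random regular graphs and Ramanujan graphs. We ask what the best online ratio on such graphs is.

### 1.1 Our Results

Fix $\Delta$, $\alpha>0$ and $B$. An *expander* will mean a graph of maximum degree at most $\Delta$ and edge expansion at least $\alpha$. Hidden constants may depend on these three parameters.

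- On every expander of girth greater than $g$, where $g\le\log n$, every preemptive algorithm for UCUFP has ratio $\Omega((g/\log g)^{1/(B+1)})$ (Theorem 3.1). No complexity assumption is needed.
- On every expander of girth $\Omega(\log n)$, UCUFP has an $O((\log n/\log\log n)^{1/(B+1)})$-competitive algorithm. With no girth assumption we obtain $O((\log n)^{1/(B+1)})$ (Theorem 4.1).
- UFP has an $O(F_G+\log n)$-competitive algorithm on every connected graph. Every expander has capacities that force ratio $\Omega(\log n)$ for non-preemptive algorithms (Theorem 5.1).

The first two results tolerate short cycles that are far apart, which is how they cover random regular graphs.

### 1.2 Techniques

The lower bound must work in a graph that we do not get to design. The adversary repeatedly presents batches of random paths of length about $\ell$. It then secretly picks one batch and keeps all later requests off its edges. The secret batches contain $\Omega(n/\ell)$ disjoint paths. The other paths, the *decoys*, are independent once the secret batches are fixed, and so they pack badly. Large girth makes alternative routes expensive. By symmetry, the algorithm cannot hold many secret requests without at some time holding many decoys.

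The algorithm treats short and long routes separately, as the offline algorithm in [9] does. For short routes, rounding with alteration loses a factor $\ell^{1/B}$. We reduce this to $(\ell/\log\ell)^{1/B}$ by raising the acceptance probability of a path to compensate for the risks it has survived. For long routes, we reserve a random access structure that keeps early routes from cutting off later terminals.

### 1.3 Relationship to Previous Work

Kleinberg and Rubinfeld [14] showed that the bounded greedy algorithm is $O(\log n\log\log n)$-competitive for EDP on sufficiently strong expanders. Kolman and Scheideler [16] obtained $O(F_G)$ for uniform capacities, bounds of the form $F_G^{1/B}$ for small demands, and lower bounds for *deterministic* algorithms.

For randomized algorithms, logarithmic ratios are known on trees and meshes [5, 15]. Bartal, Fiat and Leonardi [6] proved polynomial lower bounds on specially chosen networks that are far from being expanders. We know of no earlier polylogarithmic randomized lower bound for expanders with uniform capacities.

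Alon and Capalbo [2] and Draganić and Nenadov [11] route $\Omega(n/\log n)$ disjoint pairs online in strong expanders. Substituting their algorithms into the argument of [9] already gives ratio $O(\sqrt{\log n})$ for EDP on those graphs. Our algorithm needs only constant expansion, and it goes below $\sqrt{\log n}$ when the girth is logarithmic.

**Borrowed ideas:** The exponent $1/(B+1)$, and the trade-off between designated paths and long detours, appear in the offline lower bounds of Andrews et al. [3], who construct their own graphs. Hiding a random choice among symmetric options is familiar from online graph problems [13, 6]. We use versions of expander pruning [21] and of the hitting property of expander walks [1]. Random walks from terminals go back to [8].

The compensation process is due to Martinsson [20], and Dhawan [10] proved a hypergraph analogue of his theorem. We prove the variant we need, and reduce to it by subsampling in the spirit of [12]. Edge prices, and the lower bound for the line used in Section 5, come from Awerbuch, Azar and Plotkin [4].

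## 2 Preliminaries

Throughout, $n$ is sufficiently large and $\log$ has base 2.

### 2.1 Expansion and Tree-Like Graphs

A graph has *expansion at least $a$* if $|\partial U|\ge a|U|$ for every set $U$ of at most half its vertices. Here $\partial U$ is the set of edges leaving $U$.

The *lazy walk* on $G$ crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Its matrix $M$ is symmetric and doubly stochastic. By Cheeger's inequality, the nontrivial eigenvalues of $M$ lie in $[0,\lambda]$ for a constant $\lambda<1$. Hence, for all $S,U\subseteq V$,
$$\langle 1_S,M^t1_U\rangle\le |S||U|/n+\lambda^t\sqrt{|S||U|}.\tag{2.1}$$

**Definition 2.1** *A graph $G$ is* $g$-tree-like *if it has a set $X$ of edges, at pairwise distance greater than $g$, such that $G-X$ has girth greater than $g$.*

If $G$ is connected and $g\le n$, then $|X|\le2n/g$, because the balls of radius $\lfloor g/2\rfloor$ around the edges of $X$ are disjoint.

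**Lemma 2.2 (Pruning)** *Let $H$ have $N$ vertices and expansion at least $a$. Delete a total of $D\le aN/40$ edges, in any number of rounds. After each round,* prune *as follows: while the current graph has a set $U$ of at most half its vertices with fewer than $a|U|/2$ boundary edges, remove $U$. Then at most $10D/a$ vertices are removed in all, and the graph left by each round has expansion at least $a/2$.*

**Proof:** Let $W$ be the set removed so far. An edge of $\partial_HW$ was either deleted or in the boundary of a set when that set was removed. Thus $|\partial_HW|\le D+a|W|/2$. If $|W|\le5N/8$, then $|\partial_HW|\ge3a|W|/5$, and so $|W|\le10D/a\le N/4$. One further removal leaves $|W|\le5N/8$, so induction applies. ∎

### 2.2 Flow Number and Short Paths

We need two facts about the flow number $F=F_G\ge1$, both from [16] (see [9, (2.1) and Proposition 3.4]).

- On expanders, $F=O(\log n)$.
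- Any demand in which each vertex $v$ sends at most $\deg(v)/(2F)$ and receives at most $\deg(v)/(2F)$ can be routed fractionally, with unit capacities, on paths of at most $2F$ edges.

The next lemma is a weighted version of the shortcutting arguments in [16, 9]. Define the *weight* of a path $P$ to be $\sum_{e\in P}1/c_e$.

**Lemma 2.3** *Every* UFP *instance has a fractional solution of throughput $\mathrm{OPT}/2$ that uses only paths of weight at most $8F$.*

**Proof:** For each optimal path of weight greater than $8F$, choose $\xi$ uniformly from $[0,2F]$. Keep its shortest initial and final segments of weight at least $\xi$. Each has weight at most $2F+1\le3F$, so they are disjoint.

A given edge $e$ is the last edge of the initial segment with probability at most $1/(2Fc_e)$. So the expected demand whose initial segment ends at $v$ is at most $\deg(v)/(2F)$. The same holds for final segments. Route this expected demand between the segments on paths of at most $2F$ edges. The load on $e$ is now at most $c_e+1\le2c_e$, and halving all flows finishes the proof. ∎

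## 3 A Lower Bound for Tree-Like Expanders

**Theorem 3.1** *Let $G$ be a $g$-tree-like expander with $2\le g\le\log n$. With unit capacities and all demands equal to $1/B$, every randomized preemptive algorithm on $G$ has competitive ratio $\Omega((g/\log g)^{1/(B+1)})$.*

We count requests, and a routing is feasible when each edge lies on at most $B$ paths. We may assume that $g$ exceeds a large constant. Set
$$\ell=\left\lceil g^{B/(B+1)}(\ln g)^{1/(B+1)}\right\rceil,\qquad \varepsilon=(\ln\ell/\ell)^{1/B}.$$
Both $1/\varepsilon$ and $g/\ell$ are $\Theta((g/\log g)^{1/(B+1)})$.

Call a subgraph $H$ of $G-X$ *residual* if it has at least $3n/4$ vertices and expansion at least $\alpha/2$. Write $H^\circ$ for its 2-core, the largest subgraph of minimum degree at least 2. The following estimate is proved in the appendix.

**Lemma 3.2** *There are constants $c,C>0$ such that every residual graph $H$ has $|E(H^\circ)|\ge cn$ and carries a distribution $\mu_H$ on paths $P$ with the following properties.*

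1. *$P$ has between $1$ and $C\ell$ edges, and it contains any given edge with probability at most $C\ell/n$.*
2. *For every $Y\subseteq E(H^\circ)$,*
$$\Pr\big[\,|E(P)\cap Y|\le c\ell|Y|/n\,\big]\le\exp(-c\ell|Y|/n).$$

### 3.1 Independent Paths Pack Badly

**Lemma 3.3** *Fix residual graphs $H_1\supseteq\dots\supseteq H_\ell$. Draw $m\le n$ paths independently, each from a prescribed distribution $\mu_{H_t}$. The expected size of the largest feasible subfamily is $O(\varepsilon n/\ell)$.*

**Proof:** Let $A$ be a large constant. Put $k=\lceil A\varepsilon n/\ell\rceil$, $\theta=cA\varepsilon/(2B)$ and $y_j=cn\theta^j$. Since $g$ is large, $\theta\le1$.

Fix disjoint sets $I_0,\dots,I_B$ of $k$ indices each. Let $Y_0=E(H_\ell^\circ)$, and let $Y_{j+1}$ consist of the edges of $Y_j$ used by a path of $I_j$. All these sets lie in every $H_t^\circ$, and $|Y_0|\ge y_0$.

Say that *stage $j$ fails*, for $0\le j\le B$, if $|Y_j|\ge y_j$ and at least $k/2$ paths of $I_j$ have at most $c\ell y_j/n$ edges in $Y_j$. The paths of $I_j$ are independent of $Y_j$ and of each other. By Lemma 3.2, stage $j$ fails with probability at most
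$$2^k\exp(-c^2\theta^B\ell k/2)=(2\ell^{-A'})^k,\qquad\text{where } A'=\tfrac12c^2\big(cA/(2B)\big)^B.$$
There are at most $(\mathrm en/k)^{(B+1)k}\le\ell^{3(B+1)k}$ choices of the index sets. If $A$ is large enough, then with probability at least $1-\ell^{-k}\ge1-1/n$ no stage fails for any choice.

Suppose that this event holds and that some $(B+1)k$ paths form a feasible family. Split them into $I_0,\dots,I_B$. Each edge lies on at most $B$ of them, so by induction
$$|Y_{j+1}|\ge\frac1B\cdot\frac k2\cdot\frac{c\ell y_j}n\ge y_{j+1}.$$
Thus $Y_{B+1}$ is nonempty. Its edges lie on $B+1$ paths, a contradiction. The exceptional event adds at most 1 to the expectation. ∎

### 3.2 The Adversary

**Proof of Theorem 3.1:** Let $\delta>0$ be a small constant and $b=\lfloor\delta n/\ell^2\rfloor$. Obtain $H_1$ from $G$ by deleting $X$ and pruning. The input has $\ell$ phases, and phase $t$ is generated as follows.

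1. Draw $\ell$ *batches* of $b$ paths each, all independently from $\mu_{H_t}$. Present the endpoints of each path as a request.
2. Choose one batch uniformly at random and call it *secret*. The other paths and requests of the phase are *decoys*.
3. Delete the edges of the secret paths and prune, obtaining $H_{t+1}$.

At most $2n/g+C\delta n\le\alpha n/40$ edges are deleted in all. By Lemma 2.2, every $H_t$ is residual. There are $\ell^2b\le n$ requests, and their distribution does not depend on the algorithm.

**The optimum.** Secret paths from different phases are edge-disjoint. By Lemma 3.2, a secret path shares an edge with another path of its batch with probability at most $b\cdot C\ell\cdot C\ell/n\le1/2$. Hence
$$\mathrm E[\mathrm{OPT}]\ge\ell b/2=\Omega(n/\ell).$$

**The decoys.** Let $D^*$ be the largest number of decoy requests that can be routed together, on arbitrary paths of $G$. Condition on the positions and contents of all secret batches. This fixes the graphs $H_t$ and leaves the decoy paths independent, with their original distributions. So Lemma 3.3 bounds the number of decoys that can be routed on the paths that generated them.

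Any other route either uses an edge of $X$, or closes a cycle in $G-X$ together with the generating path. In the second case it has more than $g-C\ell\ge g/2$ edges. A feasible routing has at most $B|X|$ routes of the first kind and $2B|E|/g$ of the second. Therefore
$$\mathrm E[D^*]=O(\varepsilon n/\ell+n/g)=O(n/g).$$

**The algorithm.** Consider the requests of phase $t$ that the algorithm holds at the end of that phase. Suppose that $s_t$ of them are secret and $d_t$ are decoys. The choice in step 2 is independent of everything the algorithm has seen or done so far. Consequently
$$\mathrm E[s_t]=\frac{\mathrm E[d_t]}{\ell-1}\le\frac{\mathrm E[D^*]}{\ell-1}.$$
A request held at the end of the input was also held at the end of its own phase. Thus
$$\mathrm E[\mathrm{ALG}]\le\mathrm E[D^*]+\sum_{t=1}^{\ell}\mathrm E[s_t]\le3\,\mathrm E[D^*]=O(n/g).$$
The competitive ratio is at least $\mathrm E[\mathrm{OPT}]/\mathrm E[\mathrm{ALG}]=\Omega(g/\ell)$. ∎

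## 4 A Matching Algorithm

**Theorem 4.1** *On every expander,* UCUFP *with demands at most $1/B$ has a randomized polynomial-time algorithm with competitive ratio $O((\log n)^{1/(B+1)})$. If the expander is $\Omega(\log n)$-tree-like, with the set $X$ given, the ratio is $O((\log n/\log\log n)^{1/(B+1)})$.*

We first record the consequence of our two theorems.

**Corollary 4.2** *The optimal randomized ratio for* UCUFP *with demands at most $1/B$, with or without preemption, is $\Theta((\log n/\log\log n)^{1/(B+1)})$ on:*

(a) *every expander of girth $\Omega(\log n)$, including the Ramanujan graphs of [19] of any fixed degree;*

(b) *with high probability, a random $\Delta$-regular graph, for any fixed $\Delta\ge3$.*

**Proof:** Only the hypotheses for (b) need checking. With high probability the graph is an expander [7], and every ball of radius $h=\lfloor\frac15\log_{\Delta-1}n\rfloor$ contains at most one cycle [18]. Take $g=\lfloor h/2\rfloor$, and let $X$ contain one edge from each cycle of length at most $g$. ∎

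Theorem 4.1 rests on two lemmas. Given a large parameter $\ell$, call a path *short* if it has at most $\ell$ vertices.

**Lemma 4.3** *Consider demands equal to $1/B$ in a unit-capacity graph of maximum degree at most $\Delta$. Suppose that $K$ of the requests can be routed together on short paths. There is an online algorithm that routes $\Omega(\ell^{-1/B}K)$ requests in expectation. If the girth exceeds $3\ell$, there is one that routes $\Omega((\log\ell/\ell)^{1/B}K)$.*

**Lemma 4.4** *On every expander there is an online algorithm with the following guarantee. Given $k$ requests with $2k$ distinct endpoints, where $k$ is unknown, it routes*
$$\Omega\big(\min\{k/(\log\log n)^4,\ n/\log n\}\big)$$
*of them in expectation on edge-disjoint paths.*

**Proof of Theorem 4.1:** Suppose first that all demands equal $1/B$, and count requests. In the tree-like case, set $\ell=\lceil(\log n)^{B/(B+1)}(\log\log n)^{1/(B+1)}\rceil$. The optimal routes fall into three classes. We give a routine for each class and run one of the three at random.

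- *Short routes in $G-X$.* Lemma 4.3 loses a factor $O((\ell/\log\ell)^{1/B})$.
- *Short routes through $X$.* Accept a request whenever it has a short path through an unused edge of $X$. Short paths through different edges of $X$ are disjoint. Each request of this class is accepted or finds its edge of $X$ used, so we lose a factor of at most $B+1$.
- *Long routes.* There are $O(n/\ell)$ of these. Pass a request to Lemma 4.4 if it shares no endpoint with a request passed earlier. A vertex is an endpoint of at most $B\Delta$ optimal routes, so at least $\mathrm{OPT}/(2B\Delta)$ requests are passed. We lose a factor $O(\log n/\ell)$.

All three losses are within the claimed bound. For a general expander, take $X=\emptyset$ and $\ell=\lceil(\log n)^{B/(B+1)}\rceil$, and use the first part of Lemma 4.3.

For general demands, serve one of four demand ranges, chosen at random. Three of them are $(1/(j+1),1/j]$ for $j=B,B+1,B+2$. In such a range, demands differ by a factor of at most 2, and feasibility means at most $j$ paths per edge. So the equal-demand case applies, with $j$ in place of $B$.

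The fourth range is $(0,1/(B+3)]$. Give an edge with load $u_e$ the price $y_e=(16F)^{u_e(B+3)/(B+2)-1}$. Accept a request on a cheapest path if that path costs less than 1. Its edges then have load below $(B+2)/(B+3)$, so the request fits. By convexity, accepting demand $\rho$ raises $\sum_ey_e$ by at most $(B+3)\rho(16F)^{1/(B+2)}$.

For a rejected request, the price of each of its paths in Lemma 2.3 has risen from at most $1/2$ to at least 1. Hence
$$\mathrm{OPT}/2\le\mathrm{ALG}+2\sum_e\Big(y_e-\frac1{16F}\Big)=O(F^{1/(B+2)})\cdot\mathrm{ALG}.$$
This suffices, because $F=O(\log n)$. ∎

### 4.1 Short Routes

Consider a $(B+1)$-uniform hypergraph whose vertices are integers. An edge *ends at* its largest member. Write $j\to a$ if $j<a$ are the two largest members of some edge. An edge $e$ is *entangled* if some $j\notin e$ satisfies $j\to a$ and $j\to b$ for distinct $a,b\in e$. The following variant of the results in [20, 10] is proved in the appendix.

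**Lemma 4.5** *Suppose that no edge is entangled and that at most $d\ge2$ edges end at each vertex. The vertices arrive in increasing order, each with the edges ending at it. Then one can accept vertices online so that no edge is accepted entirely, and each vertex is accepted with probability at least $\tau/4$, where $\tau=(\ln d/(4Bd))^{1/B}$.*

**Proof of Lemma 4.3:** Each request passes through the following phases when it arrives.

**Listing Phase:** Let $r=8B^2$, and let $N_v$ be the number of listed paths through the vertex $v$. If the request has a short path $P$ with $\sum_{v\in P}N_v^r\le\ell$, add one such path to the list. It can be found by dynamic programming.

Each addition raises $\sum_vN_v^r$ by at most $(1+2^r)\ell$. Among the $K$ given routes, each one whose request is unlisted ends with $\sum_{v\in P}N_v^r>\ell$. A vertex lies on at most $B\Delta$ of the given routes. It follows that the list has size $\Omega(K)$.

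Let the list be $P_1,P_2,\dots$; it is determined by the input. Every vertex lies on at most $\kappa=2\ell^{1/r}$ listed paths. A *conflict* is a set of $B+1$ indices whose paths have a common vertex. A family containing no conflict is feasible. The number of conflicts ending at $i$ is at most the value of $\sum_{v\in P_i}N_v^B$ just before $P_i$ was listed, and so is at most $\ell$.

For the first claim, sample each index independently with probability $(2\ell)^{-1/B}$. Accept a sampled index unless a fully sampled conflict ends at it. A sampled index is then accepted with probability at least $1/2$. From now on, assume that the girth exceeds $3\ell$.

**Selection Phase:** Make each index a *candidate* independently with probability $p=\ell^{1/r-1/B}$. Put $\sigma=\kappa p$ and $d=4\ell p^B=4\ell^{B/r}$. Our choice of $r$ gives
$$\ell\sigma^{B+1/2}=O(\ell^{-1/(8B)})=o(1).\tag{4.1}$$
Let $\mathcal H$ be the hypergraph of conflicts that consist of candidates.

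**Alteration Phase:** For a set $S$ of indices with $2\le|S|\le B+1$, let $J_S$ be the set of vertices common to its paths. Call $S$ *heavy* if $|J_S|>\sigma^{|S|-B-3/2}$. Discard a candidate $i$ if

1. more than $d$ edges of $\mathcal H$ end at $i$; or
2. $i$ is the largest member of a heavy set of candidates; or
3. an entangled edge of $\mathcal H$ with no heavy subset ends at $i$.

These tests involve only indices up to $i$. We bound their probabilities given that $i$ is a candidate. The first has probability at most $1/4$, by Markov's inequality.

For the second, the sum of $|J_S|$ over the $s$-sets containing $i$ is at most $\ell\kappa^{s-1}$. So the expected number of heavy $s$-sets of candidates containing $i$ is at most
$$\ell\kappa^{s-1}\sigma^{B+3/2-s}p^{s-1}=\ell\sigma^{B+1/2}=o(1).$$

For the third, fix a conflict $e$ that ends at $i$ and has no heavy subset. Condition on its members being candidates. Suppose that $j\to a$ and $j\to b$, where $j\notin e$ and $a<b$ lie in $e$. The paths $P_j,P_a,P_b$ meet pairwise, and their union is a tree by the girth assumption. Hence $J=P_a\cap P_b$ is a subpath, and $P_j$ meets $J$ by the Helly property of subtrees. There are two cases.

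- *$P_j$ contains an endpoint of $J$.* For each pair $a,b$, a candidate outside $e$ with this property exists with probability at most $2\sigma$.
- *$P_j$ contains neither endpoint.* Then $P_j\cap P_a\subseteq J$. So the conflict witnessing $j\to a$ has a common vertex $u\in J$. Let $S\supseteq\{a,b\}$ consist of the members of $e$ whose paths contain $u$. The witness ends at $a$ and therefore omits $b$. Thus at least $B+2-|S|$ candidates outside $e$ pass through $u$. For fixed $u$, this has probability at most $\sigma^{B+2-|S|}$.

Since no subset of $e$ is heavy, $e$ is entangled with probability at most
$$O(\sigma)+\sum_{S\subseteq e,\ |S|\ge2}|J_S|\,\sigma^{B+2-|S|}=O(\sigma^{1/2}).$$
The third test therefore has probability $O(\ell p^B\sigma^{1/2})$, which is $o(1)$ by (4.1). Altogether, a candidate survives with probability at least $1/2$.

**Acceptance Phase:** A conflict among survivors has no heavy subset, by test 2. Hence it is not entangled, by test 3. By test 1, we may apply Lemma 4.5 to the survivors, using fresh randomness. Each listed path is accepted with probability at least
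$$\frac{p\tau}8=\frac18\left(\frac{\ln d}{16B\ell}\right)^{1/B}=\Omega\big((\log\ell/\ell)^{1/B}\big).\qquad∎$$

### 4.2 Long Routes

**Proof of Lemma 4.4:** Choose an integer $T=\Theta(\log\log n)$ with $\lambda^T\le(\log n)^{-2}$. Put $p=T^{-4}$ and $L=\lceil\log n\rceil$, and let $S$ be the set of endpoints. We run one of two routines, chosen by a fair coin. An accepted walk is always shortcut to a path.

**Few requests.** This routine handles $k<n/\log^2n$. Mark each request independently with probability $p$. From the ends of a marked request, draw two lazy walks of $T'=O(\log n)$ steps. Couple them so that they end at the same vertex with probability at least $1/2$. Accept if they do so and meet no walk of an earlier marked request.

By (2.1), the expected number of meetings between walks of different requests is at most
$$p^2\sum_{i,j\le T'}\langle1_S,M^{i+j}1_S\rangle=O\big(p^2(k+k^2\log^2n/n)\big)=o(pk).$$
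So $\Omega(pk)$ requests are accepted in expectation.

**Many requests.** Let $\delta$ be a small constant and $t_0$ a large constant. Greedily choose $\lfloor\delta n/L\rfloor$ vertex-disjoint trees, called *clusters*, each with $L$ vertices and diameter $O(\log L)$. To see that the next one exists, delete all edges touching earlier clusters and apply Lemma 2.2. Breadth-first search in the remaining expander finds $L$ vertices within depth $O(\log L)$. The algorithm itself need not prune, since it can try every root. Let $Z$ be the set of cluster vertices.

Before any request arrives, *license* each vertex independently with probability $\sqrt p$. From every licensed vertex draw a lazy walk of $T$ steps, its *stub*. The edges of all clusters and stubs are *reserved*.

A request is *eligible* if both its ends are licensed and both stubs end in $Z$. When an eligible request arrives, extend each stub within its cluster to a uniformly random vertex of that cluster. Then continue for $t_0$ lazy steps, called the *exit*. This gives two *access walks*, each of length $O(T)$. Accept the request if

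- its access walks contain no edge of an earlier route, and
- their far ends are joined by a path of at most $C'\log n$ edges, all unreserved and unused.

Here $C'$ is a sufficiently large constant.

For the analysis, assume $k\ge n/\log^2n$. Passing to a prefix of the input, we may also assume $k\le\delta^2n/(1500pL)$. It suffices to show that the number $N$ of accepted requests has $\mathrm E[N]=\Omega(pk)$.

*Many requests are promising.* Condition on the licences and stubs of the vertices outside $S$. These stubs have at most $n/T$ edges in expectation. With probability $1-o(1)$ they have at most $\delta n$, and we assume this. Delete these edges and the cluster edges from $G$, and prune. This removes a set $U$ with $|U|\le20\delta n/\alpha$ and leaves a graph $H$ of expansion at least $\alpha/2$.

By (2.1) and the choice of $\delta$ and $t_0$, we have $\langle1_Z,M^{t_0}1_U\rangle\le|Z|/16$. So for at least half of the clusters, an exit ends in $U$ with probability at most $1/8$. The union $Z'$ of these clusters has at least $\delta n/4$ vertices. Moreover,
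$$\big\|M^T1_{Z'}-(|Z'|/n)1_V\big\|^2\le n/\log^4n=o(k).$$
Hence, for all but $o(k)$ starting vertices, a stub ends in $Z'$ with probability at least $\delta/8$. Call an eligible request *promising* if neither of its exits ends in $U$. The expected number of promising requests is at least $\delta^2pk/100$.

*Few requests clash.* Two eligible requests *clash* if they use a common cluster or their access walks meet. Let $\nu=M^T1_S$. Then $\nu\le1$ pointwise, and $\|\nu\|^2\le5k^2/n$ by (2.1). By Cauchy–Schwarz, the expected number of ordered pairs of eligible requests using a common cluster is at most
$$p^2L\|\nu\|^2\le\delta^2pk/300.$$

Access walks using different clusters can meet only on a stub or an exit of one of them. The stubs and exits of eligible requests visit any fixed vertex at most $p(T+t_0+2)$ times in expectation, because $M$ is doubly stochastic and $\nu\le1$. Different requests are independent. So the expected number of these meetings is $O(pkT\cdot pT)=o(pk)$. In all, at most $\delta^2pk/200$ requests clash in expectation.

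*Few exits are obstructed.* Starting from $H$, delete the edges of the stubs that start in $S$, and then the edges of each route as it is accepted. Prune each time, applying Lemma 2.2 afresh to $H$. Let $W$ consist of the vertices pruned in this process and those on accepted routes. If the deletion budget of the lemma is ever exceeded, set $W=V$. The set $W$ only grows, and in either case its size is at most a constant times the total length of these stubs and routes. Its final value $W^*$ therefore satisfies
$$\mathrm E|W^*|=O(k/T+\mathrm E[N]\log n).$$

Consider the eligible requests whose clusters were used by no earlier eligible request. Each cluster supplies at most two of their exits. Each exit is drawn after the current $W$ is determined. So the expected number of these exits that visit the current $W$ is at most
$$\frac2L\,\mathrm E\sum_{i=0}^{t_0}\langle1_Z,M^i1_{W^*}\rangle\le\frac{2(t_0+1)}L\,\mathrm E|W^*|=O(\mathrm E[N])+o(pk).$$

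*Conclusion.* Take a promising request that does not clash and whose exits avoid the current $W$. Its stub and cluster edges are unused, since the middle parts of routes avoid reserved edges. Its exit edges are unused by the definition of $W$. Both far ends lie in the current pruned subgraph of $H$, which has diameter $O(\log n)$ and contains no reserved or used edge. So the request is accepted. We obtain
$$\mathrm E[N]\ge\delta^2pk/200-O(\mathrm E[N])-o(pk),$$
and hence $\mathrm E[N]=\Omega(pk)$. ∎

## 5 Non-Uniform Capacities

**Theorem 5.1**

1. *On every connected graph,* UFP *with demands at most the minimum capacity has a randomized $O(F_G+\log n)$-competitive algorithm.*
2. *Every expander has capacities for which every randomized non-preemptive algorithm has ratio $\Omega(\log n)$, even when all demands equal $1/B$.*

**Proof of Part 1:** Toss a coin to serve either the demands at most $1/2$ or those above $1/2$. Let $\mathrm{OPT}$ refer to the chosen class. For an edge with load $u_e$, define
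$$z_e=3u_e/c_e,\qquad k_e=\min\{\lceil c_e\rceil,\lceil2\log n\rceil\},\qquad y_e=z_e^{k_e}.$$
Give $e$ the length $y_e+1/(16Fc_e)$. Accept a request on a shortest path if its length is less than 1.

Every edge of such a path has $u_e<c_e/3$. So the request fits if its demand is at most $1/2$, or if $c_e\ge3/2$. In the remaining case $u_e<1/2$ while all demands exceed $1/2$, so the edge is empty.

Accepting demand $\rho$ raises $z_e$ by $3\rho/c_e\le6/k_e$. It therefore raises $c_ey_e$ by at most
$$3\rho k_e(z_e+6/k_e)^{k_e-1}\le6\mathrm e^{12}\rho k_e\max\{z_e,\tfrac12\}^{k_e}=O\big(\rho\,(y_e\log n+1/c_e+1/n)\big).$$
Summing over the path and over accepted requests gives $\sum_ec_ey_e=O(F+\log n)\cdot\mathrm{ALG}$.

For a rejected request, each of its paths in Lemma 2.3 has $\sum_ey_e\ge1/2$ at the end. Hence $\mathrm{OPT}/2\le\mathrm{ALG}+2\sum_ec_ey_e$. ∎

**Proof of Part 2:** We embed the line example of [4] in a long path, found by a standard argument [17]. Stop a depth-first search when exactly $\lfloor n/2\rfloor$ vertices are finished. Their unfinished neighbours are all on the stack, so the stack is a path with $\Omega(n)$ vertices. Take a subpath with $2^s$ edges, where $s=\Omega(\log n)$. Give its edges capacity $Q=|E|$, and give all other edges capacity 1.

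In phase $j=0,\dots,s$, divide the subpath into $2^j$ equal pieces and request total demand $Q$ between the ends of each piece. The input may stop after any phase $J$, in which case $\mathrm{OPT}_J\ge2^JQ$.

Routes that leave the subpath carry total demand at most $Q$. Let $a_j$ be the expected demand of phase $j$ routed within it. Its capacity gives $\sum_j2^{-j}a_j\le Q$. Therefore
$$\sum_{J=0}^s2^{-J}\,\mathrm E[\mathrm{ALG}_J]\le\sum_{J=0}^s2^{-J}\Big(Q+\sum_{j\le J}a_j\Big)\le4Q.$$
For some $J$ the ratio is at least $(s+1)/4$. ∎

## 6 Concluding Remarks

On bounded-degree expanders, the online bound $O(\log^2n)$ of [9] can be improved by a factor $\Theta(\log n)$ and no more. With uniform capacities and logarithmic girth, the ratio falls to $\Theta(\sqrt{\log n/\log\log n})$.

Some questions remain. Over all expanders with uniform capacities, including those with many short cycles, our worst-case bounds differ by a factor $(\log\log n)^{1/(B+1)}$. We have not tracked the dependence on $\Delta$, $\alpha$ or $B$. Finally, the $\Omega(\log n)$ bound for non-uniform capacities does not cover preemptive algorithms.

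## A Two Probabilistic Lemmas

**Proof of Lemma 3.2:** Put $a=\alpha/2$.

**The kernel.** A tree attached to the rest of $H$ by one edge has at most $1/a$ vertices. Otherwise, a minimal such tree with more than $1/a$ vertices would have at most $1+\Delta/a$ vertices and would violate expansion. In particular, $H$ is not a tree.

Similarly, $H^\circ$ has no path of $\lfloor2/a\rfloor+1$ vertices of degree 2. Together with their attached trees, they would form a set of bounded size with only two boundary edges.

Suppress the degree-2 vertices of $H^\circ$ to obtain a graph $K$ with degrees $d_v\in[3,\Delta]$. Each edge of $K$ represents a path of bounded length, its *thread*. Since $g$ is large, $K$ is simple. It arises from $H$ by contracting disjoint connected sets of bounded size. Hence it has $\Theta(n)$ vertices and edges, and expansion at least $a$. In particular, $|E(H^\circ)|=\Omega(n)$.

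**The distribution.** Let $e_0,\dots,e_{2\ell}$ be a non-backtracking random walk on the directed edges, or *arcs*, of $K$, with $e_0$ uniform. Its transition operator is
$$(Rf)(u,v)=\frac1{d_v-1}\sum_{w\sim v,\ w\ne u}f(v,w).$$
This operator is doubly stochastic, so every $e_i$ is uniform. Replacing arcs by threads gives a non-backtracking walk $P$ in $H$ of length $O(\ell)<g$. It is therefore a path, and Part 1 follows.

For Part 2, assume $Y\ne\emptyset$. *Mark* both arcs of each edge whose thread meets $Y$. There are $\Omega(|Y|)$ marked arcs. Let $D$ be the diagonal operator that multiplies by $1/2$ on marked arcs and by 1 elsewhere. We claim that, for a constant $c'>0$,
$$\|RDR\|\le1-c'|Y|/n.\tag{A.1}$$
Assume this, and let $N$ count the odd $i$ for which $e_i$ is marked. Then $|E(P)\cap Y|\ge N$, and
$$\mathrm E[2^{-N}]\le\|RDR\|^\ell\le\exp(-c'\ell|Y|/n).$$
Markov's inequality gives Part 2 for any $c\le c'/2$.

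**Proof of (A.1).** For a function $f$ on arcs, let $\bar f(v)$ be its mean over the arcs leaving $v$. Put $\mathcal V(f)=\sum_{(v,w)}(f(v,w)-\bar f(v))^2$. We have
$$(Rf)(u,v)=\bar f(v)-\frac{f(v,u)-\bar f(v)}{d_v-1},\tag{A.2}$$
and hence $\|Rf\|^2\le\|f\|^2-\frac34\mathcal V(f)$.

Since $RDR$ has nonnegative entries, it suffices to consider $f\ge0$ with $\|f\|=1$. Put $f_1=Rf$, $f_2=Df_1$ and $\eta=1-\|Rf_2\|^2$. Adding the losses of the three steps gives
$$\eta\ge\tfrac34\Big(\mathcal V(f)+\sum_{e\text{ marked}}f_1(e)^2+\mathcal V(f_2)\Big).$$
By this and (A.2), the four functions
$$\bar f(v),\qquad f_1(u,v),\qquad f_2(u,v),\qquad\bar f_2(u)$$
of the arc $(u,v)$ are within squared distance $O(\eta)$ of one another. Each also has squared norm $O(\eta)$ on the marked arcs.

Let $s=\bar f+\bar f_2$. Using both arcs of every edge, we obtain
$$\sum_{uv\in E(K)}(s(u)-s(v))^2=O(\eta),\qquad\sum_{v\text{ on a marked arc}}s(v)^2=O(\eta).$$
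Let $m$ be the mean of $s$. By Cheeger's inequality, the first bound gives $\|s-m\|^2=O(\eta)$. The second then gives $m^2|Y|=O(\eta)$. Since $0\le\bar f\le s$,
$$1=\sum_vd_v\bar f(v)^2+\mathcal V(f)\le\Delta nm^2+O(\eta)=O(\eta n/|Y|).$$
Thus $\eta=\Omega(|Y|/n)$, which proves (A.1). ∎

**Proof of Lemma 4.5:** Set $\Lambda=\ln d/(2B)$. Then $d\tau^B=\Lambda/2$ and $\tau\mathrm e^\Lambda\le1$.

Say that $j$ *threatens* $a$ if $j<a$ are the two largest members of an edge whose other members have all been accepted. This is determined by the decisions before $j$. Each vertex $j$ receives an intensity $w_j$ and is accepted with probability $1-\mathrm e^{-w_j}$. For $0\le t<a$, define
$$h_a(t)=\sum_{j\le t:\ j\text{ threatens }a}w_j,\qquad
\Phi_a(t)=\begin{cases}0&\text{if an accepted }j\le t\text{ threatens }a,\\ \mathrm e^{h_a(t)}&\text{otherwise.}\end{cases}$$
Set $w_a=\tau\Phi_a(a-1)$ if $h_a(a-1)\le\Lambda$, and $w_a=0$ otherwise. This can be computed when $a$ arrives, and $w_a\le1$. If the first $B$ members of an edge are accepted, its last member has intensity 0. So no edge is accepted entirely.

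If $t$ threatens $a$, step $t$ multiplies $\Phi_a$ by $\mathrm e^{w_t}$ with probability $\mathrm e^{-w_t}$, and by 0 otherwise. Hence $\Phi_a(t)$ is a martingale of mean 1 for $t<a$.

Fix $i$, and write $\Phi=\Phi_i(i-1)$ and $h=h_i(i-1)$. Since $1-\mathrm e^{-w}\ge w/2$ on $[0,1]$,
$$\Pr[i\text{ is accepted}]\ge\frac\tau2\,\mathrm E\big[\Phi\,1_{h\le\Lambda}\big]\ge\frac\tau2\Big(1-\frac{\mathrm E[\Phi h]}\Lambda\Big).\tag{A.3}$$

For $t\ge a$, define $\Phi_a(t)=1/\tau$ if $a$ was accepted and $\Phi_a(t)=0$ otherwise. For every edge $e$, the product $\prod_{a\in e}\Phi_a(t)$ is a supermartingale, for the following reasons.

- A step $t\notin e$ changes at most one factor, because $e$ is not entangled. It preserves the mean of that factor.
- A step $t\in e$ makes the product zero unless $t$ is accepted, which has probability at most $\tau\Phi_t(t-1)$. In that case $\Phi_t$ becomes $1/\tau$ and no other factor increases.

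Now let $e$ end at $i$, and let $j$ be its second largest member. Let $A_e$ be the event that its other $B-1$ members are accepted. Both $A_e$ and $w_j$ are determined before step $j$. Therefore
$$\mathrm E[\Phi\,w_j1_{A_e}]=\mathrm E[\Phi_i(j-1)\,w_j1_{A_e}]\le\tau^B\,\mathrm E\Big[\prod_{a\in e}\Phi_a(j-1)\Big]\le\tau^B.$$
Summing over the edges that end at $i$ gives $\mathrm E[\Phi h]\le d\tau^B=\Lambda/2$. By (A.3), $i$ is accepted with probability at least $\tau/4$. ∎
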